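# Growth and saturation of Fisher information in Langevin ensembles with correlated input noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We have studied the information about an input contained in one stationary snapshot of $N$ uncoupled, one-dimensional Langevin units. The additive noise has a spatial correlation $0<c\le c_0<1$, and the multiplicative noise is independent between units. For the linear model with $q$-Gaussian marginals, the Fisher information is proved to be of order $\ln(1+Nc)/c$ for every $1<q<3$, uniformly in $N$ and $c$. Contrary to the maximum-entropy formula, it does not saturate, although the shared noise enters exactly as the signal does.

This is an instance of a law for nonlinear units. Under two integrability conditions, the information in the best readout of the form $\sum_i\phi(x_i)$ is of order $E[\min(N,|S|/c)]$, where $S$ is the scale function of one unit. It saturates if and only if Kemeny's constant of the unit is finite; otherwise the full Fisher information diverges too. For units with a spectral gap, we show that the full information is $O(\ln N)$, and we determine it exactly in the limit $N\to\infty$, $Nc\to m$. Whether the full information saturates at fixed $c$ whenever Kemeny's constant is finite remains open.

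PACS numbers: 05.10.Gg, 05.40.Ca, 89.70.Cf

## 1 Introduction

The accuracy with which an input $H$ can be decoded from $N$ variables with distribution $p^{(N)}$ is limited by the Fisher information

$$g^{(N)}=E\big[(\partial_H\ln p^{(N)})^2\big]. \tag{1}$$

For equivalent Gaussian units with an input-independent covariance and a uniform correlation $s$, it is given by [1]

$$g^{(N)}=\frac{Ng^{(1)}}{1+(N-1)s}. \tag{2}$$

Any positive correlation thus makes the information saturate.

Hasegawa [2] asked what becomes of Eq. (2) in nonextensive systems, whose standard microscopic example is the Langevin model with additive and multiplicative noise. With the maximum entropy method (MEM) he found that Eq. (2) holds for every entropic index $q$ (see also [3,4]). He also stressed that the Fisher information is sensitive to the non-Gaussian structure of the distribution. The stationary distribution of the correlated Langevin model is not known in closed form, so the MEM result could not be compared with the model itself.

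The same question is central to neuronal coding. The information available to linear decoders saturates when some noise displaces the mean response in the same direction as the signal. Such correlations are called differential, or information-limiting [5,6]. A shared noise added to the input is their simplest source, and one would expect it to limit the information of every decoder.

In this paper we determine how the information depends on $N$ for the dynamical model, without approximating its distribution. We assume correlated additive noise and independent multiplicative noise. The expectation above turns out to be false for every $q$-Gaussian model of [2] with $1<q<3$. For nonlinear units satisfying two integrability conditions, the growth of the pooled information defined below is governed by a single function of one unit, its scale function.

The results are stated in Sec. 2. In Sec. 3 we show that marginal distributions do not determine the growth law, and compare our results with earlier studies. Section 4 contains our conclusion. The proofs are given in appendices A–D.

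## 2 Correlated Langevin ensembles

### 2.1 Model and information measures

We consider the Stratonovich equations

$$dx_i=[F(x_i)+H]\,dt+G(x_i)\circ d\eta_i+\beta\,d\xi_i,\qquad \xi_i=\sqrt c\,W+\sqrt{1-c}\,B_i, \tag{3}$$

for $i=1,\dots,N$. Here $F$ and $G$ are smooth, $\beta>0$, $0<c<1$, and $W,B_i,\eta_i$ are independent Brownian motions. This is the uncoupled model of [2,3] with $c_A=c$ and $c_M=0$.

One unit has the generator $-A$ and the stationary density $p$, given by

$$Af=-\frac{(Dpf')'}{p},\qquad p\propto D^{-1/2}\exp\int^x\frac{F+H}{D},\qquad D=\frac{\beta^2+G^2}{2}. \tag{4}$$

We assume throughout that, for $H$ in an open interval, $p$ is normalizable and $1/(Dp)$ is not integrable at either end of the line. The ensemble is then a nonexplosive elliptic diffusion with a unique stationary density $p^{(N)}$. We fix $H$ in this interval, and write $P_t=e^{-tA}$ and $\langle f_1,f_2\rangle=\int f_1f_2\,p\,dx$.

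The score $\ell=\partial_H\ln p$ has mean zero and satisfies $\ell'=1/D$. Let $x_*$ be its zero. We define the scale function and its truncated mean by

$$S(x)=\int_{x_*}^x\frac{dy}{D(y)p(y)},\qquad T(m)=E[\min(|S|,m)]. \tag{5}$$

Kemeny's constant is the mean time needed to reach a target drawn from $p$. It is given by [7]

$$K=\int \Pr(x\le y)\Pr(x>y)\,dS(y). \tag{6}$$

It is finite exactly when $E[|S|]<\infty$, that is, when both ends of the line are entrance boundaries. It then equals the sum of all relaxation times of the unit [8].

We use the Cramér–Rao form of the Fisher information,

$$g^{(N)}=\sup_f\frac{(\partial_HE[f])^2}{\operatorname{Var}f}, \tag{7}$$

where $f(x_1,\dots,x_N)$ is bounded and the derivative exists. This agrees with Eq. (1) whenever $p^{(N)}$ has a square-integrable score, which we prove under condition (III) below.

The *pooled information* $J^{(N)}$ is the same supremum over readouts $f=\sum_i\phi(x_i)$, with $\phi$ an arbitrary bounded function. Clearly $J^{(N)}\le g^{(N)}$.

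The following conditions will be named whenever they are used:

- **(I)** $\Delta:=\int dx/D<\infty$, that is, the score is bounded.
- **(II)** $\int (p'^2/p)\,|S|\,dx<\infty$.
- **(III)** $A$ has a spectral gap.

By Muckenhoupt's criterion [9], (III) is equivalent to $\sup_{s>0}s\Pr(|S|>s)<\infty$.

We fix $c_0<1$. The symbol $\asymp$ denotes two-sided bounds whose constants depend only on $F,G,\beta,H$ and $c_0$.

### 2.2 The case of nonlinear units

On the mean-zero functions of $L^2(p)$ we define

$$\mathsf C=\beta^2\int_0^\infty (AP_t\ell)\otimes(AP_t\ell)\,dt,\qquad j(m)=\langle\ell,(1+m\mathsf C)^{-1}\ell\rangle. \tag{8}$$

Let $\mu$ be the spectral measure of $\ell$ with respect to $A$. If $\mu$ is purely atomic, with atoms at $\lambda_k$, we put $K_\ell=\sum_k1/\lambda_k$. Otherwise we put $K_\ell=\infty$. Thus $K_\ell$ sums the relaxation times of the modes that the input excites.

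**Pooled information**

**Theorem 1.** *For every unit, every $N\ge1$ and every $0<c<1$,*

$$\frac{N\,j((N-1)c)}{1+(N-1)c^2}\le J^{(N)}\le N\,j((N-1)c). \tag{9}$$

*As $m\to\infty$, $\beta^2mj(m)$ increases to $2K_\ell\le2K$. As $N\to\infty$, $J^{(N)}$ increases to a limit $J^{(\infty)}$, and*

$$c\beta^2J^{(\infty)}\le2K_\ell,\qquad \lim_{c\to0}c\beta^2J^{(\infty)}=2K_\ell. \tag{10}$$

*Infinite values are allowed.*

The two sides of Eq. (9) separate for $N\gg c^{-2}$. The next theorem, our main general result, holds for all $N$.

**Theorem 2.** *Assume (I) and (II). Uniformly for $N\ge1$ and $0<c\le c_0$,*

$$J^{(N)}\asymp\frac{T(Nc)}{c}=E\Big[\min\Big(N,\frac{|S|}{c}\Big)\Big]. \tag{11}$$

*This order is attained by taking $\phi$ to be $S$ clipped at $\pm Nc$. In particular, for any fixed $0<c<1$, $J^{(N)}$ is bounded if and only if $K<\infty$. If $K=\infty$, then $g^{(N)}\to\infty$.*

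The mechanism is as follows. The variable $S(x_i)$ has no drift at the operating point, so $\sum_iS(x_i)$ integrates changes of the input without a leak. It has to be clipped, because the few extreme units carry too much private noise, and the clipping introduces a leak. A larger ensemble tolerates a higher clipping level. It then averages the shared noise over a longer time, of order $T(Nc)$.

**Fisher information**

**Theorem 3.** *Assume (III). Then $p^{(N)}$ has a square-integrable score, and the following hold.*

*(a) There is a constant $C$ such that $g^{(N)}\le C\ln(1+Nc)/c$ for all $N\ge1$ and $0<c\le c_0$.*

*(b) If $N\to\infty$ and $Nc\to m\in(0,\infty)$, then $g^{(N)}/N\to j(m)$.*

By Eq. (9), pooled readouts are therefore asymptotically optimal among all decoders in the limit (b).

Suppose that (I) and (II) hold and that $\Pr(|S|>s)\asymp1/s$ for large $s$. Then (III) holds and $T(m)\asymp\ln(1+m)$. Theorems 2 and 3(a) then give

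$$g^{(N)}\asymp J^{(N)}\asymp\frac{\ln(1+Nc)}{c}. \tag{12}$$

### 2.3 The case of $q$-Gaussian units

For $F=-\lambda x$ and $G=\alpha x$, with $\alpha,\lambda>0$, Eq. (4) becomes [2]

$$p\propto(\beta^2+\alpha^2x^2)^{-1/(q-1)}\exp\Big[\frac{2H}{\alpha\beta}\tan^{-1}\frac{\alpha x}{\beta}\Big],\qquad q=1+\frac{2\alpha^2}{2\lambda+\alpha^2}. \tag{13}$$

This is the $q$-Gaussian for $H=0$, and $q$ ranges over $(1,3)$.

**Theorem 4.** *For this model and every real $H$, Eq. (12) holds uniformly for $N\ge1$ and $0<c\le c_0$. Moreover, the limit $j(m)$ of Theorem 3(b) satisfies*

$$j(m)\sim\frac{4(q-1)}{\pi(3-q)\lambda\beta^2}\,\frac{\ln m}{m}\qquad(m\to\infty). \tag{14}$$

For $\alpha=0$, that is $q=1$, Eq. (2) is exact with $s=c$. Within this family, saturation thus occurs only at the Gaussian point.

## 3 Discussion

### 3.1 Marginal distributions

Fix $\nu>0$ and the $q$-Gaussian $p\propto(1+x^2)^{-(1+\nu)/2}$, for which $\nu=(3-q)/(q-1)$. Choose

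$$G=(1+x^2)^{a/2},\qquad F=Dp'/p+D'/2,\qquad \tfrac12<a<1+\tfrac\nu2.$$

All these models have the same marginal $p$ at $H=0$. They satisfy (I) and (II), and $|S|\asymp|x|^{\nu+2-2a}$ for large $|x|$. Theorem 2 gives, for $Nc\ge2$,

$$cJ^{(N)}\asymp\begin{cases}(Nc)^{z},\quad z=\dfrac{2-2a}{\nu+2-2a},& a<1,\\[4pt] \ln(Nc),& a=1,\\[2pt] 1,& a>1.\end{cases} \tag{15}$$

As $a$ and $\nu$ vary, every exponent $0<z<1$ occurs.

For $a<1$, $g^{(N)}$ grows at least as a power of $N$. For $a=1$ it grows logarithmically, and for $a>1$ at most logarithmically. The marginal distribution and the noise correlation therefore do not determine the growth of the Fisher information. The dynamics in the tails must also be known.

### 3.2 Comparison with related studies

The generalized Fisher information of [2] differs from Eq. (1) by a factor $q$ and by the choice of parameter, neither of which affects the $N$ dependence. Appendix A shows that $\operatorname{Cov}(\phi(x_1),\phi(x_2))\le c\operatorname{Var}\phi$. Hence Eq. (2) with $s=c$ is always a *lower bound* for the model (3).

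The corresponding equality $j(m)=g^{(1)}/(1+m)$ holds only for the Ornstein–Uhlenbeck unit. Indeed, since $\operatorname{tr}\mathsf C=\beta^2E[1/2D]\le1$, equality forces $G=0$ and makes $\mathsf C$ the projection onto $\ell$. Then $\ell$ is a linear eigenfunction of $A$, so that $F$ is linear.

Our results are consistent with the theory of differential correlations [5], which concerns linear decoders. Take the model of Sec. 2.3 with $\lambda>\alpha^2$, and put $\lambda_1=\lambda-\alpha^2/2$. Then $E[x_i]=H/\lambda_1$ and $\operatorname{Cov}(x_1,x_2)=c\beta^2/2\lambda_1$. The correlations are exactly differential, and the linear information saturates at $2/(\lambda_1c\beta^2)$. Theorem 4 shows that this is no limit on the information in the snapshot.

Unbounded information for nonlinear decoders is known in Gaussian models with a stimulus-dependent covariance [1,10]. There the covariance is postulated and the growth is linear in $N$. Here the distribution follows from dynamics in which the shared noise is indistinguishable from the signal.

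Several ingredients come from earlier work. The first-order term of our covariance formula is the familiar linear-response expression [11]. Inverse Gramians describe the memory of linear Gaussian networks [12], and the sum $\sum_k2/\lambda_k$ is that of Müntz's theorem on exponentials. Kemeny's constant for diffusions was studied in [7,8]. To our knowledge, its relation to the saturation of information, and the laws (11), (12) and (14), are new.

## 4 Conclusion

We have obtained the dependence on $N$ of the information in Langevin ensembles with positively correlated additive noise and independent multiplicative noise. We have proved the following.

(i) In the $q$-Gaussian model with $1<q<3$, the Fisher information is of order $\ln(1+Nc)/c$, and does not saturate.

(ii) Under (I) and (II), the pooled information is of order $E[\min(N,|S|/c)]$. It saturates exactly when Kemeny's constant is finite.

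(iii) Under (III), the Fisher information is at most logarithmic, and $g^{(N)}/N\to j(m)$ when $N\to\infty$ and $Nc\to m$.

At fixed $c$, saturation for $K<\infty$ and the power-law upper bound in Eq. (15) are proved only for $J^{(N)}$, not for $g^{(N)}$. The exact constant in Eq. (14) refers to taking $Nc\to m$ first and $m\to\infty$ afterwards. Negative correlations, correlated multiplicative noise and couplings have not been treated.

## Appendix A: Pair covariance and a trace formula (Theorem 1)

The Dirichlet form of $A$ is

$$\mathcal E(f,f)=\int Df'^2p\,dx=\int(\partial_Sf)^2dS.$$

Since $S(\pm\infty)=\pm\infty$, cutoffs linear in $S$ have arbitrarily small energy. The form domain therefore consists of all $f\in L^2(p)$ of finite energy, with compactly supported functions as a core. Also $P_tf\to E[f]$ in $L^2(p)$.

The score belongs to this domain. It has exponential moments because $pe^{\epsilon\ell}$ is normalizable for small $|\epsilon|$, and $\mathcal E(\ell,\ell)=E[1/D]\le2/\beta^2$. Put $v_t=P_t\ell$ and

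$$r_\phi(t)=\langle Av_t,\phi\rangle=\mathcal E(\ell,P_t\phi)=E[(P_t\phi)']. \tag{A1}$$

Then

$$\int_0^\infty r_\phi\,dt=\langle\ell,\phi\rangle,\qquad \langle\phi,\mathsf C\phi\rangle=\beta^2\int_0^\infty r_\phi^2\,dt,\qquad \operatorname{tr}\mathsf C=\frac{\beta^2}2E[1/D]\le1. \tag{A2}$$

**Pair covariance**

Let $\Gamma(\phi)=\operatorname{Cov}(\phi(x_1),\phi(x_2))$ for $\phi\in L^2(p)$. The density $p^{(2)}$ is a marginal of the exchangeable density $p^{(n)}$ for every $n$. Since $\operatorname{Var}\sum_{i\le n}\phi(x_i)\ge0$, letting $n\to\infty$ gives $\Gamma\ge0$.

In the stationary state, $P_{\tau-t}\phi(x_i(t))$ is a square-integrable martingale on $[0,\tau]$. Its differential is $(P_{\tau-t}\phi)'(G\,d\eta_i+\beta\,d\xi_i)$. Taking the covariation for $i=1,2$ and letting $\tau\to\infty$, we obtain

$$\Gamma(\phi)=c\beta^2\int_0^\infty E[(P_t\phi)'(x_1)\,(P_t\phi)'(x_2)]\,dt. \tag{A3}$$

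Since $\beta^2\le2D$, we have $\beta^2\int_0^\infty E[(P_t\phi)'^2]\,dt\le\operatorname{Var}\phi$. Hence $\Gamma(\phi)\le c\operatorname{Var}\phi$.

The integrand in Eq. (A3) equals $r_\phi^2+\Gamma((P_t\phi)')$. Applying $0\le\Gamma\le c\operatorname{Var}$ to the second term gives

$$c\langle\phi,\mathsf C\phi\rangle\le\Gamma(\phi)\le c\langle\phi,\mathsf C\phi\rangle+c^2\operatorname{Var}\phi. \tag{A4}$$

By definition,

$$J^{(N)}=\sup_\phi\frac{N\langle\ell,\phi\rangle^2}{\operatorname{Var}\phi+(N-1)\Gamma(\phi)}. \tag{A5}$$

Equations (A4) and (A5) prove Eq. (9). They also show that $J^{(N)}$ is nondecreasing in $N$.

**Trace formula**

The orthogonal complement of $\ker\mathsf C$ is the closed span of the vectors $Av_t$. This is the cyclic subspace of $\ell$, which is isomorphic to $L^2(\mu)$. Let $\psi_n$ be an orthonormal basis of it, with $\mathsf C\psi_n=\kappa_n\psi_n$ and $\kappa_n>0$.

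Let $\nu_n$ be the signed spectral measure of the pair $(\ell,\psi_n)$. Pairing the eigenvalue equation with $A^{-1}1_{A>\epsilon}\psi_n$ gives

$$\kappa_n\langle\psi_n,A^{-1}1_{A>\epsilon}\psi_n\rangle=\beta^2\iint1_{s>\epsilon}\frac{s'}{s+s'}\,d\nu_n(s)\,d\nu_n(s').$$

As $\epsilon\to0$, the right side tends to $\beta^2\langle\ell,\psi_n\rangle^2/2$, by dominated convergence and symmetry. Substituting in Eq. (8), we find

$$\beta^2mj(m)=2\sum_n\frac{m\kappa_n}{1+m\kappa_n}\langle\psi_n,A^{-1}\psi_n\rangle. \tag{A6}$$

As $m\to\infty$, this increases to twice the trace of multiplication by $1/s$ on $L^2(\mu)$, which is $2K_\ell$.

Let $e_y=1_{x>y}-\Pr(x>y)$. For mean-zero $\psi$ and compactly supported $f$ of finite energy, we have $\langle\psi,f\rangle=\int\partial_Sf(y)\langle\psi,e_y\rangle\,dS(y)$. Therefore

$$\langle\psi,A^{-1}\psi\rangle=\sup_f\{2\langle\psi,f\rangle-\mathcal E(f,f)\}=\int\langle\psi,e_y\rangle^2\,dS(y).$$

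Here the supremum may equally be taken over all $f$ with compactly supported derivative. Equation (A6) becomes

$$\beta^2mj(m)=2\int\Big\langle e_y,\frac{m\mathsf C}{1+m\mathsf C}\,e_y\Big\rangle dS(y)\le2\int\|e_y\|^2dS(y)=2K. \tag{A7}$$

Letting $N\to\infty$ in the upper bound of Eq. (9) gives the inequality in Eq. (10). The lower bound with $N-1=\lceil m/c\rceil$ gives $\liminf_{c\to0}cJ^{(\infty)}\ge mj(m)$ for every $m$. This proves the limit in Eq. (10). ∎

## Appendix B: The law for arbitrary $N$ (Theorem 2)

**A bound on the pair density**

**Lemma B.** *Under (II), there is a constant $\Lambda$ such that $p^{(2)}(x,y)\le\Lambda p(x)p(y)$ for all $c\le c_0$.*

*Proof.* We first approximate the model by one on a circle. Let $\chi=\chi_0(\ln|S|/\ln b)$, where $b$ is large and $\chi_0$ is smooth and decreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Then

$$\int\chi'^2p\,|S|\,dx=\int(\partial_S\chi)^2\frac{|S|}{D}\,dS=O(1/\ln b). \tag{B1}$$

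Take an interval $[-R,R]$ containing the support of $\chi$, and close it into a circle by adding an arc. Extend $p$ and $D$ smoothly to the circle, with $p>0$, $\int p=1$ and $D\ge\beta^2/2$. Consider the generators

$$-\sum_iA_i+c\beta^2\sum_{i<i'}\chi(x_i)\chi(x_{i'})\,\partial_i\partial_{i'}.$$

They are elliptic for every number of units, and their stationary laws are exchangeable and consistent. Write the stationary pair density as $k(x,y)p(x)p(y)$. As in appendix A, the smooth kernel $k$ is positive semidefinite.

With $u=\chi'+\chi p'/p$, the stationary Fokker–Planck equation reads

$$(A_x+A_y)k=c\beta^2\,[\chi(x)\partial_x+u(x)]\,[\chi(y)\partial_y+u(y)]\,k.$$

Let $M$, $U$ and $V$ be the values of $k$, $\partial_xk$ and $\partial_x\partial_yk$ on the diagonal. Positive semidefiniteness gives $V\ge0$ and $U^2\le MV$. Hence

$$\chi^2V+2\chi uU+u^2M\le\frac Vc+\frac{u^2M}{1-c}.$$

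Since $2D\ge\beta^2$, it follows that

$$-AM=2DV-c\beta^2(\chi^2V+2\chi uU+u^2M)\ge-\vartheta u^2M,\qquad \vartheta=\frac{c_0\beta^2}{1-c_0}. \tag{B2}$$

Fix $a>|x_*|$, and consider the arc complementary to $(-a,a)$. The Dirichlet Green function of $f\mapsto-(Dpf')'$ on this arc, with pole $y$, is at most the scale distance from $y$ to either endpoint. On the support of $u$ it is therefore at most $|S(y)|$. Equation (B2) gives

$$\max_{\rm arc}M\le\max\{M(a),M(-a)\}+\vartheta\,\max_{\rm arc}M\int_{|y|>a}u^2p\,|S|\,dy.$$

By (II) and Eq. (B1), we can choose $a$ so that $\vartheta$ times the integral is at most $1/2$ for all large $b$.

On $[-a,a]^2$, the interior estimate for a nonnegative solution of mass one bounds $k$, uniformly in large $b$ and in $c\le c_0$. Thus $M\le\Lambda$ on the whole circle, and $k(x,y)\le\sqrt{M(x)M(y)}\le\Lambda$.

Now let $b\to\infty$. The pair laws are tight. Any limit is at most $\Lambda p\otimes p$ and solves the stationary Fokker–Planck equation of two units on $\mathbb R^2$. By Echeverría's theorem [13, Theorem 4.9.17], a probability solution of this equation is a stationary law of the nonexplosive pair process. It therefore equals $p^{(2)}$. ∎

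**Lower bound**

Let $m=Nc$, and let $\phi$ be $S$ clipped at $\pm m$.

Two solutions $x(t)\le y(t)$ driven by the same noise remain ordered, so $P_t$ preserves monotonicity. The difference $S(y(t))-S(x(t))$ is a nonnegative local martingale, hence a supermartingale. Since $0\le\partial_S\phi\le1$, it follows that $0\le\partial_SP_t\phi\le1$. Equation (A1) and condition (I) then give $0\le r_\phi\le\Delta$.

We have $|\ell|\le\Delta$ and $(P_t\phi)'\ge0$. Equations (A2) and (A3), with Lemma B, yield

$$\Gamma(\phi)\le c\beta^2\Lambda\int_0^\infty r_\phi^2\,dt\le c\beta^2\Lambda\Delta\langle\ell,\phi\rangle\le c\beta^2\Lambda\Delta^2\,T(m).$$

Also $\operatorname{Var}\phi\le mT(m)$.

On each side of $x_*$, the functions $\ell$ and $\phi$ have the same sign, and their moduli increase with the distance from $x_*$. Chebyshev's inequality for similarly ordered functions, applied on each side, gives $\langle\ell,\phi\rangle\ge\frac12E[|\ell|]\,T(m)$. From Eq. (A5) we obtain

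$$J^{(N)}\ge\frac{E[|\ell|]^2}{4(1+\beta^2\Lambda\Delta^2)}\,\frac{T(m)}{c}. \tag{B3}$$

**Upper bound**

Since $c\mathsf C\le1$, Eq. (9) gives $J^{(N)}\le2Nj(m)$. We split the first integral in Eq. (A7) at $|S|=m$. The inner part is at most

$$\int_{|S|\le m}\|e_y\|^2dS\le\int_0^m\Pr(|S|>s)\,ds=T(m).$$

For the outer part we use $m\mathsf C/(1+m\mathsf C)\le m\mathsf C$. Integration of Eq. (4) gives $\langle e_y,Av_t\rangle=\partial_Sv_t(y)\ge0$. There is no boundary term, because $v_t$ has finite energy and $S$ is unbounded. Thus

$$\langle e_y,\mathsf Ce_y\rangle=\beta^2\int_0^\infty[\partial_Sv_t(y)]^2dt.$$

Let $S(y_+)=m$. Testing $Av_t$ against $[v_t-v_t(y_+)]1_{x>y_+}$, we find

$$\int_{y>y_+}(\partial_Sv_t)^2dS=-\frac12\frac d{dt}E[v_t^2;\,x>y_+]-v_t(y_+)\,\partial_Sv_t(y_+).$$

We have $|v_t|\le\Delta$ and $\int_0^\infty\partial_Sv_t(y_+)\,dt=E[\ell;\,x>y_+]$. The time integral of the right side is therefore at most $\frac32\Delta^2\Pr(x>y_+)$.

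The left tail is treated in the same way. Since $m\Pr(|S|>m)\le T(m)$, we conclude that

$$J^{(N)}\le\Big(\frac4{\beta^2}+6\Delta^2\Big)\frac{T(m)}{c}. \tag{B4}$$

Finally, $T(m)\to E[|S|]$ as $m\to\infty$, which gives the criterion for saturation. ∎

## Appendix C: The full Fisher information (Theorem 3)

Put $\sigma_0=\beta\sqrt c$ and $\sigma_1=\beta\sqrt{1-c}$. Constants are uniform in $c\le c_0$, and are independent of $N$ unless stated otherwise.

**Coupling**

We couple two copies $x,y$ of a unit as follows. They share $W$. They use independent private noises until they meet, and the same private noises afterwards. Call a law *admissible* if its density relative to $p$ has $L^2(p)$ norm at most 2.

**Lemma C.** *Under (III), there are $C,\theta>0$ such that $\Pr(x(t)\ne y(t))\le Ce^{-\theta t}$ whenever both initial marginals are admissible.*

*Proof.* Let $\lambda_*$ be the gap. Choose a compact interval $I$ and a time $\tau$ such that $\Pr(x\notin I)+e^{-\lambda_*\tau}\le2^{-8}$. Then $\|1_{I^c}P_t1_{I^c}\|\le2^{-8}$ for all $t\ge\tau$.

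A stationary unit thus lies outside $I$ at $k$ prescribed times among $\tau,\dots,n\tau$ with probability at most $2^{-8k}$. By a union bound, it does so at $n/4$ or more of these times with probability at most $2^{-n}$. For an admissible initial law, the Cauchy–Schwarz inequality gives the bound $2\cdot2^{-n/2}$.

Outside these two exceptional events, both copies lie in $I$ at $n/2$ or more of the times. Before meeting, the pair is locally uniformly elliptic. From any point of $I^2$ it therefore meets within time $\tau$ with probability at least some $\delta>0$. The chance of no meeting by time $(n+1)\tau$ is at most $4\cdot2^{-n/2}+(1-\delta)^{n/2}$. ∎

Let $X(t)=(x_i(t))$, $t\in\mathbb R$, be the stationary ensemble. Given $W$, the units and their private noises are independent and identically distributed. This is clear for units started independently from $p$ at time $-n$. By Lemma C, their joint law with $W$ converges in total variation to the stationary one on every finite time window.

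**Representation of the score**

We use the telescoping argument familiar from linear response theory [14]. Let $Q_\epsilon$ be the time-one kernel of the ensemble at input $H+\epsilon$, and $\Pi_\epsilon$ its stationary law. The marginals of $\Pi_\epsilon$ are admissible for small $|\epsilon|$.

For $|f|\le1$, put $f_k=Q_0^kf-\Pi_0f$. Couple each unit with its partner in a stationary ensemble. Lemma C shows that $E[f_k^2]\le CNe^{-\theta k}$ under any law with admissible marginals. Girsanov's theorem gives

$$\Pi_\epsilon f-\Pi_0f=\sum_{k\ge0}\Pi_\epsilon(Q_\epsilon-Q_0)f_k=\sum_{k\ge0}E\big[(Z_\epsilon-1)f_k(X(1))\big].$$

In the last expression $X$ starts from $\Pi_\epsilon$ and evolves at input $H$, and

$$Z_\epsilon=\exp\big[\epsilon(W(1)-W(0))/\sigma_0-\epsilon^2/2\sigma_0^2\big].$$

For fixed $N$ and $c$, the $k$th term is $O(|\epsilon|e^{-\theta k/2})$, uniformly in $f$. Hence $\Pi_\epsilon\to\Pi_0$ in total variation. Dominated convergence now gives

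$$\partial_HE[f]=\sigma_0^{-1}\sum_{k\ge0}E\big[f(X(0))\,(W(-k)-W(-k-1))\big]. \tag{C1}$$

For a function $w$ on $[0,\infty)$, write $w_k=w1_{[k,k+1)}$ and $\int w\,dW=\int_{-\infty}^0w(-t)\,dW(t)$. Define

$$Y_k=\sigma_1^{-1}\int w_k\,dB_1,\qquad a_k(w)=E[Y_k\mid x_1(0),W].$$

We claim that

$$\|a_k(w)\|_2\le C\|w_k\|_2\,e^{-\theta k/4}. \tag{C2}$$

To see this, draw $y(-k)$ from the conditional law of $x_1(-k)$ given $W$, independently of the rest given $W$. Then couple $y$ with $x_1$ as above. The pair $(y(0),W)$ has the law of $(x_1(0),W)$ and is independent of $Y_k$. Writing $a_k=\psi(x_1(0),W)$, we have

$$\|a_k\|_2^2=E\big[Y_k\{\psi(x_1(0),W)-\psi(y(0),W)\}\big]\le2\|a_k\|_2\,\|Y_k\|_4\Pr(x_1(0)\ne y(0))^{1/4}.$$

Lemma C gives Eq. (C2).

Let $h\in L^2(0,\infty)$ have compact support, and put $w=1-h$. Let $a(w)=\sum_ka_k(w)$, and let $a^{(i)}(w)$ be the same variable for unit $i$.

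The process $W/\sigma_0-\sum_iB_i/\sigma_1$ is independent of all the $\xi_i$ and $\eta_i$. In each term of Eq. (C1), we may therefore replace $\sigma_0^{-1}\int w_k\,dW$ by $\sigma_1^{-1}\sum_i\int w_k\,dB_i$. Conditioning on $(X(0),W)$, we obtain

$$\partial_HE[f]=E\Big[f(X(0))\Big\{\sigma_0^{-1}\int h\,dW+\sum_ia^{(i)}(1-h)\Big\}\Big].$$

The score is the conditional expectation of the expression in braces given $X(0)$. Given $W$, the $a^{(i)}$ are independent and centered. Consequently

$$g^{(N)}\le\frac{\|h\|_2^2}{c\beta^2}+N\|a(1-h)\|_2^2. \tag{C3}$$

For $h=1_{[0,n]}$, Eqs. (C2) and (C3) give $g^{(N)}\le n/(c\beta^2)+CNe^{-\theta n/2}$. Take $n=0$ if $Nc\le1$, and $n=\lceil2\theta^{-1}\ln(1+Nc)\rceil$ otherwise. This proves (a).

**The weak-correlation limit**

Put $\mathcal Bw=\int_0^\infty w(t)Av_t\,dt$, so that $\mathcal B1=\ell$ and $\mathsf C=\beta^2\mathcal B\mathcal B^*$. We show that, for $w=1-h$,

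$$\|a(w)\|_2\to\|\mathcal Bw\|\qquad(c\to0). \tag{C4}$$

By Eq. (C2), it suffices to treat $w\in L^2$ supported in an interval $[\delta,n]$ with $\delta>0$. We may also replace $\sigma_1^{-1}\int w\,dB_i$ by $Y^{(i)}=\beta^{-1}\int w\,d\xi_i$, since their difference tends to zero in $L^2$. The martingale of appendix A gives $E[Y^{(1)}\phi(x_1(0))]=\int wr_\phi\,dt$. In other words, $E[Y^{(1)}\mid x_1(0)]=(\mathcal Bw)(x_1(0))$.

Consider the two measures on $\mathbb R^2$ given by $p^{(2)}$ and by

$$E[Y^{(1)}Y^{(2)};\ x_1(0)\in dx,\ x_2(0)\in dy].$$

Each is obtained by running the pair dynamics for time $\delta$ from a signed measure of bounded total variation. By interior parabolic estimates, their densities are bounded and equicontinuous on compact sets, uniformly in $c\le c_0$.

As $c\to0$, Eq. (A4) gives $p^{(2)}\to p\otimes p$ weakly, and the pair dynamics converges to that of independent units. The two densities therefore converge locally uniformly to $p\otimes p$ and $\bar u\otimes\bar u$, where $\bar u=p\,\mathcal Bw$.

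Let $\rho_W$ be the conditional density of $x_1(0)$ given $W$, and put $u_W(x)=\rho_W(x)E[Y^{(1)}\mid x_1(0)=x,W]$. By conditional independence, the two densities above are $E[\rho_W\otimes\rho_W]$ and $E[u_W\otimes u_W]$. Average over small cells along the diagonal and let their size tend to zero. This shows that $\rho_W$ exists, and that for every compact interval $I$,

$$E\int_I\big[(\rho_W-p)^2+(u_W-\bar u)^2\big]dx\to0.$$

Jensen's inequality gives $E\int u_W^4/\rho_W^3\,dx\le E[(Y^{(1)})^4]$. Hence $u_W^2/\rho_W$ is uniformly integrable, with uniformly small tails in $x$. It follows that $E\int u_W^2/\rho_W\,dx\to\int\bar u^2/p\,dx$, which is Eq. (C4).

Now let $Nc\to m$ in Eq. (C3), and then minimize over $h$. The least-squares identity gives

$$\limsup\frac{g^{(N)}}N\le\min_{h\in L^2}\Big\{\frac{\|h\|_2^2}{m\beta^2}+\|\ell-\mathcal Bh\|^2\Big\}=j(m). \tag{C5}$$

The matching lower bound follows from $g^{(N)}\ge J^{(N)}$ and Eq. (9). This proves (b). ∎

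## Appendix D: The $q$-Gaussian model (Theorem 4)

Put $\nu=2\lambda/\alpha^2$. For large $|x|$ we have

$$D\asymp x^2,\qquad p\asymp|x|^{-1-\nu},\qquad p'/p=O(1/|x|),\qquad |S|\asymp|x|^\nu.$$

Thus (I) and (II) hold, and $\Pr(|S|>s)\asymp1/s$. This proves Eq. (12).

Let $\gamma=\lambda^2/2\alpha^2$. Equation (14) is equivalent to

$$\beta^2mj(m)\sim\frac{\ln m}{\pi\gamma}. \tag{D1}$$

**The spectral measure**

In the variable $y$ defined by $x=(\beta/\alpha)\sinh y$, the generator is

$$\frac{\alpha^2}2\partial_y^2+\Big(-\lambda\tanh y+\frac{\alpha H}{\beta\cosh y}\Big)\partial_y.$$

The ground-state transformation turns $A$ into $-\frac{\alpha^2}2\partial_y^2+\gamma+O(e^{-|y|})$.

We use the standard scattering theory for such an operator [15]. It has finitely many eigenvalues, all simple and below $\gamma$. The rest of the spectrum is $[\gamma,\infty)$ and is absolutely continuous. This part is diagonalized by the two Jost solutions, with a weight that is positive for wave numbers $k>0$. For an exponentially decaying potential, these solutions are analytic in $k$ near the real axis, with growth at most $C(1+|y|)e^{|\operatorname{Im}k||y|}$.

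The transformed score decays exponentially in $y$, so its two Jost transforms are real analytic in $k$. Hence either the density of $\mu$ is positive almost everywhere on $(\gamma,\infty)$, or $\ell$ is a finite sum of eigenfunctions.

An eigenfunction of $A$ with eigenvalue $0<E<\gamma$ behaves, as $y\to\infty$, like a nonzero multiple of

$$\exp\big[y\big(\lambda-\sqrt{\lambda^2-2\alpha^2E}\big)/\alpha^2\big].$$

These exponents are positive and distinct, whereas $\ell$ is bounded and nonzero. The second alternative is therefore impossible.

Put $L=\frac12\ln(\beta^2m)$, and let $\hat h$ denote the Laplace transform. The identity in Eq. (C5) becomes

$$\beta^2mj(m)=\min_h\Big\{\|h\|_2^2+e^{2L}\int|\Theta|^2d\mu\Big\},\qquad \Theta(s)=1-s\hat h(s). \tag{D2}$$

**Upper bound**

We use a Blaschke product of the kind introduced by Newman in rational approximation [16]:

$$\Theta(s)=\prod_k\frac{b_k-s}{b_k+s},\qquad b_k>0.$$

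Then $\hat h=(1-\Theta)/s$ is the sum over $k$ of $2/(b_k+s)$ times the product of the preceding factors. These terms are orthogonal in the Hardy space $H^2$ of the right half-plane, so $\|h\|_2^2=\sum_k2/b_k$.

Let the $b_k$ consist of the positive eigenvalues of $A$ and the points $\gamma\cosh((k-\frac12)\delta)$, $k\ge1$. Then $\|h\|_2^2=\pi/(\gamma\delta)+O(1)$, and $\Theta$ vanishes at the atoms of $\mu$. For $s=\gamma\cosh\tau$,

$$-\ln|\Theta(s)|\ge\sum_{k\in\mathbb Z}\ln\coth\frac{|\tau-(k-\frac12)\delta|}2\ge\frac2\delta\int_\delta^\infty\ln\coth\frac t2\,dt=(1-o(1))\frac{\pi^2}{2\delta}.$$

Choose $\delta=\pi^2/[2(1+\epsilon)L]$. For large $L$, the second term in Eq. (D2) is then bounded. Hence

$$\limsup\frac{\beta^2mj(m)}{L}\le t_0:=\frac2{\pi\gamma}.$$

**Lower bound**

For the minimizer in Eq. (D2), the upper bound gives $\|h\|_2^2\le CL$ and $\int|\Theta|^2d\mu\le CLe^{-2L}$. The function $\Psi=\Theta/(1+Ls)^2$ therefore satisfies $\|\Psi\|_{H^2}^2\le C/L$.

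Fix $\zeta\ge1$. Let $\omega$ be the harmonic measure at $\zeta/L$ of the right half-plane slit along $[\gamma,\infty)$. By subharmonicity,

$$\ln|\Psi(\zeta/L)|\le\int_{i\mathbb R}\ln^+|\Psi|\,d\omega+\int_{\rm slit}\ln|\Psi|\,d\omega. \tag{D3}$$

On the imaginary axis, $\omega$ is dominated by the Poisson measure, whose density is at most $L/\pi$. Since $\ln^+|\Psi|\le|\Psi|^2$, the first integral is bounded independently of $\zeta$ and $L$.

The map $s=\gamma\sin w$ sends the strip $0<\operatorname{Re}w<\pi/2$ onto the slit domain. Let $\gamma\sin w_0=\zeta/L$. On the slit, parametrized by $s=\gamma\cosh\tau$ with $\tau\in\mathbb R$, we obtain

$$d\omega=\frac1\pi\,\frac{\sin2w_0}{\cosh2\tau+\cos2w_0}\,d\tau.$$

The total mass is $2w_0/\pi\sim t_0\zeta/L$. After normalization, this measure is at most $C\,d\tau/\cosh^2\tau$.

The set where $|\Theta|>Le^{-L}$ has $\mu$-measure $O(1/L)$. Since $\mu$ has an almost everywhere positive density on the slit, the normalized $\omega$-measure of this set tends to zero. Moreover $|\Psi|\le1$ on the slit for large $L$, by the $H^2$ bound. The second integral in Eq. (D3) is thus at most $-(1-o(1))t_0\zeta$, and

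$$\limsup_{L\to\infty}|\Theta(\zeta/L)|\le C(1+\zeta)^2e^{-t_0\zeta}. \tag{D4}$$

The functions $h(Lt)$ are bounded in $L^2(0,\infty)$. Let $h_\infty$ be any weak limit. Equation (D4) gives

$$\Big|\int_0^\infty e^{-\zeta t}\,[1-h_\infty(t)]\,dt\Big|\le C\zeta e^{-t_0\zeta}\qquad(\zeta\ge1).$$

A function whose Laplace transform is $O(e^{-t_1\zeta})$ as $\zeta\to+\infty$ vanishes almost everywhere on $(0,t_1)$ [17]. Applying this for every $t_1<t_0$ gives $h_\infty=1$ on $(0,t_0)$.

Weak lower semicontinuity of the norm yields $\liminf\|h\|_2^2/L\ge t_0$. Together with the upper bound, this proves Eq. (D1). ∎

## References

[1] L. F. Abbott and P. Dayan, Neural Comput. **11**, 91 (1999).

[2] H. Hasegawa, *Effects of correlated variability on information entropies in nonextensive systems*, arXiv:0803.1676.

[3] H. Hasegawa, *Synchrony and variability induced by spatially correlated additive and multiplicative noise in the coupled Langevin model*, arXiv:0807.0642.

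[4] H. Hasegawa, *Generalized Fisher information matrix in nonextensive systems with spatial correlation*, arXiv:0902.1787.

[5] R. Moreno-Bote, J. Beck, I. Kanitscheider, X. Pitkow, P. Latham, and A. Pouget, Nat. Neurosci. **17**, 1410 (2014).

[6] M. Kafashan *et al.*, Nat. Commun. **12**, 473 (2021).

[7] R. G. Pinsky, *Kemeny's constant for one-dimensional diffusions*, arXiv:1903.12005.

[8] L.-J. Cheng and Y.-H. Mao, J. Appl. Probab. **52**, 224 (2015).

[9] B. Muckenhoupt, Studia Math. **44**, 31 (1972).

[10] M. Shamir and H. Sompolinsky, Neural Comput. **16**, 1105 (2004).

[11] J. de la Rocha, B. Doiron, E. Shea-Brown, K. Josić, and A. Reyes, Nature **448**, 802 (2007).

[12] S. Ganguli, D. Huh, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **105**, 18970 (2008).

[13] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, New York, 1986).

[14] M. Hairer and A. J. Majda, Nonlinearity **23**, 909 (2010).

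[15] P. Deift and E. Trubowitz, Commun. Pure Appl. Math. **32**, 121 (1979).

[16] D. J. Newman, Michigan Math. J. **11**, 11 (1964).

[17] J. G. Mikusiński, Colloq. Math. **2**, 138 (1951).
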